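# On the Optimality of the Method of Multipliers for Almost Every Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic penalty method and the Hestenes–Powell method of multipliers belong to a class of algorithms that differ only in the multipliers inserted in the augmented Lagrangian. We ask which member of this class is best. The problem has finitely many constraints and a cost that is bounded below on an arbitrary set. No continuity, convexity, constraint qualification or Lagrange multiplier is assumed. The subproblems are solved globally on that set with sufficient accuracy, and the penalty parameters grow geometrically.

We prove that the Hestenes–Powell update has optimal order for almost every right-hand side with finite value. No multiplier sequence, even one chosen with full knowledge of the problem, makes the dual error or the constraint violation decay like a higher power of the penalty parameter. This follows from a nonasymptotic comparison with the duality gap, valid outside a set of right-hand sides of prescribed measure. We determine when the penalty method attains the same orders, and we also treat constant penalty parameters and inequality constraints.

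## 1. Introduction

Let $X$ be a set, let $f:X\to R$ be bounded below, and let $h:X\to R^m$. Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=b,\quad x\in X, \tag{1}$$

and its augmented Lagrangian

$$L(x,y,c)=f(x)+y'(h(x)-b)+\frac c2|h(x)-b|^2. \tag{2}$$

A prime denotes transposition and $|\cdot|$ the Euclidean norm.

Bertsekas [2] studied the class of methods that compute minimizers $x_k$ of $L(\cdot,y_k,c_k)$ for given sequences $\{y_k\}$ and $\{c_k\}$. The choice $y_k=0$ is the quadratic penalty method. The choice

$$y_{k+1}=y_k+c_k(h(x_k)-b) \tag{3}$$

is the multiplier method of Hestenes [11] and Powell [15]. Near a solution with smooth data, independent constraint gradients and second order sufficiency, he proved that

$$|y_{k+1}-\bar y|\le M|y_k-\bar y|/c_k \tag{4}$$

for large $c_k$ and for $y_k$ in any prescribed bounded set, where $\bar y$ is the Lagrange multiplier. Polyak and Tret'yakov [14] obtained similar estimates. For $c_k=s^k$ with $s>1$, the multiplier method is therefore much faster than the penalty method on such problems.

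Two questions remain. The first is whether this superiority depends on the regularity assumptions. The second, which [2] singles out as the most interesting one about the class, is how the $y_k$ should be chosen.

Later work has weakened the assumptions behind local linear convergence. Second order sufficiency alone is enough [9], and so is noncriticality of the multiplier for equality constraints [12]. There are extensions to composite problems [10], [17], and complexity bounds for a linearized method under uniform independence of the constraint gradients [13]. Under much weaker assumptions there is a duality theory [16] and a qualitative convergence theory [4], [5]. To our knowledge, none of this work compares the speed of (3) with that of the best multiplier sequence when regularity is absent.

There is a natural benchmark for this comparison. Each minimization of (2) gives a lower bound on the value of (1). Let $G(c)$ be the infimum over $y$ of the error in this bound, that is, the duality gap at penalty $c$. No method in the class can have an error below $G(c_k)$.

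We show that (3) nearly attains this benchmark. Suppose that $c_k$ grows geometrically and that the minimizations are exact. Then for almost every $b$ with finite value and every $N$, there is a $B$ such that, for large $k$,

$$G(c_k)\le \text{error at step }k\le k^B\Big[c_k^{-N}+\max_{j\le k}\,(c_j/c_k)^N G(c_j)\Big]. \tag{5}$$

The factor $k^B$ is only a power of $\log c_k$. The starting multiplier is arbitrary and no safeguard is used. We deduce that (3) has the best possible order, both for the error and for the constraint violation. For almost every $b$, the penalty method has the same orders if $G$ has order at most one or if the limiting multiplier is zero. Otherwise its orders equal one and are strictly worse.

For sufficiently smooth or semialgebraic problems in finite dimensions, second order conditions are known to hold for almost all perturbations [19], [6]. Those results rest on theorems of Sard type, which are unavailable here. In Example 1 below, the augmented Lagrangian has no saddle point for almost every $b$, whatever the value of $c$. We use instead the Hardy–Littlewood maximal theorem and the method of the Marcinkiewicz integral [20], [8]. These tools also give a form of (5) that is uniform over problems. It applies before the asymptotic regime of (4) begins.

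Three restrictions should be kept in mind:

- Minimization is global over $X$, although $X$ may be a ball around a local solution, as in [2].
- The exceptional set of right-hand sides cannot be omitted (Example 2).
- Our orders do not distinguish between rates faster than every power of $c_k$. We do not claim that (3) matches Newton updates on regular problems.

Section 2 states the main results, and §§ 3 and 4 prove them. Section 5 treats inequality constraints, and § 6 contains examples.

## 2. The best attainable accuracy in the generalized penalty class

After adding a constant to $f$, we assume $f\ge0$. Define the lower semicontinuous primal functional and its domain by

$$p(v)=\lim_{\rho\downarrow0}\ \inf\{f(x): x\in X,\ |h(x)-v|\le\rho\},\qquad D=\{v:p(v)<\infty\}.$$

If $X$ is compact, $f$ is lower semicontinuous and $h$ is continuous, then $p(b)$ is the optimal value of (1). In general $p(b)$ is the value that penalty methods approximate [16]. Indeed, for $b\in D$ and $c>0$,

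$$d(y,c):=\inf_{x\in X}L(x,y,c)=\inf_u\Big\{p(b+u)+y'u+\frac c2|u|^2\Big\}\le p(b), \tag{6}$$

and $d(0,c)\to p(b)$ as $c\to\infty$, because $p$ is nonnegative and lower semicontinuous.

The *dual error* and the *duality gap* are

$$e(y,c)=p(b)-d(y,c),\qquad G(c)=\inf_y e(y,c).$$

We write $G(b,c)$ when the right-hand side varies. Both quantities are nonnegative and nonincreasing in $c$. Moreover $G(c)\le p(b)$ and $G(c)\to0$.

A *run* is a sequence $(x_k,y_k,c_k,\varepsilon_k)$, $k\ge 0$, with $c_k\ge1$, $0\le\varepsilon_k\le1$ and

$$L(x_k,y_k,c_k)\le d(y_k,c_k)+\varepsilon_k.$$

The vectors $y_k$ need not be bounded and may depend on the problem in any way. We write

$$u_k=h(x_k)-b,\qquad e_k=e(y_k,c_k),\qquad E_k=e_k+c_k|u_k|^2.$$

A run is a *multiplier run* if (3) holds, and a *penalty run* if $y_k=0$ for all $k$. It is *geometric* if, for some $H\ge2$,

$$|y_0|\le H,\qquad c_0\le H,\qquad 1+1/H\le c_{k+1}/c_k\le H\quad\text{for all }k. \tag{7}$$

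It is *accurate* if $\varepsilon_k=O(c_k^{-N})$ for every $N$. For $N\ge1$ put

$$\Gamma_k=c_k^{-N}+\max_{0\le j\le k}\,(c_j/c_k)^N\,[G(c_j)+\varepsilon_j].$$

Let $Q=[0,1]^m$. Measure always means Lebesgue measure.

**PROPOSITION 1.** (a) *For every $m$, $H\ge2$ and $N\ge1$ there is a constant $B=B(m,H,N)$ with the following property. Given any $X$, $h$ and $f\ge0$, any $k\ge2$ and any $\omega\in(0,1]$, there is a set $Z$ of measure at most $\omega$ such that*

$$E_k\le (k/\omega)^B\,\Gamma_k \tag{8}$$

*for every $b\in Q\setminus Z$ with $p(b)\le H$ and every multiplier run satisfying* (7).

(b) *For almost every $b\in D$, every geometric multiplier run and every $N\ge1$, there is a $B$ such that $G(c_k)\le e_k\le E_k\le k^B\Gamma_k$ for all large $k$.*

The constant in (a) does not depend on the number of variables, the number of local minima, or any modulus of continuity. Our proof makes it exponentially large in $m$.

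To illustrate (b), suppose that $0<G(c)\le C\,G(2c)$ for all large $c$ and that $\varepsilon_k\le G(c_k)$. For large $N$ we then have $\Gamma_k=O(G(c_k))$. The error of the multiplier method thus equals the duality gap up to a power of $\log c_k$.

To compare methods, define the *order* of a nonnegative sequence along a geometric run, and the order of the gap, by

$$\operatorname{ord}a_k=\liminf_{k\to\infty}\frac{-\log a_k}{\log c_k},\qquad \alpha^*=\liminf_{c\to\infty}\frac{-\log G(c)}{\log c}\in[0,\infty],$$

with $-\log0=\infty$. By monotonicity and (7), $\operatorname{ord}G(c_k)=\alpha^*$.

**PROPOSITION 2.** *For almost every $b\in D$, the following statements hold for all accurate geometric runs.*

(a) *Every run, whatever its multipliers, satisfies*

$$\operatorname{ord}e_k\le\alpha^*,\qquad \operatorname{ord}|u_k|\le(1+\alpha^*)/2. \tag{9}$$

(b) *Every multiplier run attains both bounds. If $\alpha^*>1$, its multipliers converge to a vector $\bar y$ that does not depend on the run, and $\operatorname{ord}|y_k-\bar y|\ge(\alpha^*-1)/2$.*

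(c) *A penalty run attains both bounds if $\alpha^*\le1$, or if $\alpha^*>1$ and $\bar y=0$. In the remaining case it satisfies $c_ku_k\to\bar y\ne0$ and $\operatorname{ord}e_k=\operatorname{ord}|u_k|=1$.*

The first bound in (9) is immediate from the definition of $G$. The second requires proof, since a method might produce nearly feasible points without producing good dual values.

A principal advantage of the multiplier method is that $c_k$ may be held fixed. The next result concerns this case.

**PROPOSITION 3.** *For almost every $b\in D$, the following statements hold for every bounded set $S\subset R^m$.*

(a) *If $0<\alpha<\alpha^*$, there is a $c^*$ such that every multiplier run with $y_0\in S$, $c_k\equiv c\ge c^*$ and $\varepsilon_k\to0$ satisfies $\limsup_k E_k\le c^{-\alpha}$.*

(b) *Suppose that $G(r)=0$ for some $r$. There are a vector $\bar y$ and a symmetric matrix $P$, both independent of $S$, and a number $c^*$ with the following property. Every multiplier run with $y_0\in S$, $c_k\equiv c\ge c^*$ and $\varepsilon_k\equiv0$ satisfies $|y_{k+1}-\bar y|\le\frac12|y_k-\bar y|$ and*

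$$y_{k+1}-\bar y=P(P+cI)^{-1}(y_k-\bar y)+o(|y_k-\bar y|). \tag{10}$$

The hypothesis of (b) is necessary for any multiplier sequence to achieve $e_k\to0$ with bounded penalties. Thus the asymptotic ratio $O(1/c)$ in (4) holds at almost every right-hand side at which convergence with bounded penalties is possible at all. For regular problems, the rate expressed by (10) is classical [1].

The idea behind the proofs is as follows. Let $z$ be a good multiplier. If $p$ were affine with slope $-z$, minimizing (6) would give $u=-(y-z)/c$, and (3) would return $z$ exactly. A small gap at $b$ bounds $p$ from below by this affine function, up to small errors. We also need a bound from above near the point $b-(y-z)/c$. It is supplied by other right-hand sides whose gap is comparably small. The argument fails only when the point falls in a hole of the set of such right-hand sides, and a typical point of any set sees holes at few scales.

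## 3. Proof of Proposition 1

We use two elementary consequences of (6). For $c>r>0$, minimizing $(y-z)'u+\frac12(c-r)|u|^2$ over $u$ gives

$$e(y,c)\le e(z,r)+\frac{|y-z|^2}{2(c-r)}. \tag{11}$$

If $x$ minimizes $L(\cdot,y,c)$ within $\varepsilon$ and $u=h(x)-b$, then $d(y,c/2)\le L(x,y,c)-\frac c4|u|^2$. Hence

$$\frac c4|u|^2\le e(y,c/2)+\varepsilon. \tag{12}$$

We also use the Hardy–Littlewood theorem [20, Chap. I], with its usual covering constants. Let $\mathcal M$ be the centered maximal operator on $R^m$. For a finite positive measure $\mu$, the set $\{\mathcal M\mu>a\}$ has measure at most $3^m\mu(R^m)/a$. For $\lambda\ge2$, the norm of $\mathcal M$ on $L^{\lambda/(\lambda-1)}$ is at most $2\cdot3^m\lambda$.

The first lemma is a quantitative form of a familiar property of convex functions.

**LEMMA 1.** *Let $\varphi:R^m\to[0,\infty]$ be closed and convex, and let $M>0$ and $T\ge1$. At every $b\in Q$ with $\varphi(b)\le M$, outside a set of measure at most $10m/T$, there is a subgradient $\xi$ with*

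$$\varphi(b+u)-\varphi(b)-\xi'u\le mMT^2|u|^2\qquad\text{for }|u|\le1/(mT).$$

*Proof.* Let $g$ be the restriction of $\varphi$ to a line parallel to a coordinate axis, and let $I$ be the interval $\{t\in[0,1]:g(t)\le M\}$. For $i=1,2$, let $I_i$ consist of the points of $I$ at distance at least $i/T$ from its ends.

On $I_1$ the one-sided derivatives of $g$ lie in $[-MT,MT]$. The restriction $\mu$ of the measure $g''$ to $I_1$ therefore has mass at most $2MT$. Outside a subset of $I$ of length at most $4/T+6/T$, we have $t\in I_2$ and $\mathcal M\mu(t)\le MT^2$. For such $t$ and $0\le\tau\le1/T$,

$$g(t+\tau)+g(t-\tau)-2g(t)\le\int_0^\tau\mu([t-\sigma,t+\sigma])\,d\sigma\le MT^2\tau^2.$$

The points $b$ satisfying this second difference bound form a Borel set, since it suffices to test rational $\tau$. By Fubini's theorem, the bound holds in all $m$ coordinate directions outside a set of measure at most $10m/T$.

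At such a point $b$, the function $\varphi$ is finite on a neighborhood and has a subgradient $\xi$. The convex function $R(u)=\varphi(b+u)-\varphi(b)-\xi'u$ is nonnegative. Hence $R(\tau\mathbf e_i)\le MT^2\tau^2$ for each coordinate vector $\mathbf e_i$ and $|\tau|\le1/T$. The result follows from $R(u)\le m^{-1}\sum_iR(mu^i\mathbf e_i)$. Q.E.D.

Say that $w$ has *scale* $l$ if $2^{-l-1}<|w|\le2^{-l}$. Let $b\in K\subset R^m$ and $0<\theta\le1/2$. An integer $l\ge0$ is a *$\theta$-hole of $K$ at $b$* if some $w$ of scale $l$ satisfies

$$\operatorname{dist}(b+w,K)\ge\theta|w|.$$

The next lemma is a version of the exponential integrability of the Marcinkiewicz integral. The duality argument in its proof is borrowed from the theory of maximal functions; compare [8].

**LEMMA 2.** *Let $K\subset R^m$ be any nonempty set, let $T\ge4$, and put $\kappa=4(48/\theta)^m$. At every $b\in K\cap Q$, outside a set of measure at most $5^m/T$, the number of $\theta$-holes is at most $\kappa\log_2T$. In particular, almost every point of $K$ has finitely many $\theta$-holes for every $\theta$.*

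*Proof.* Let $Q^*=[-2,3]^m$, and consider the disjoint Borel sets

$$S_l=\{v\in Q^*:\theta2^{-l-2}<\operatorname{dist}(v,K)<\theta2^{-l-1}\},\qquad l\ge0.$$

Let $A_l$ be the operator of averaging over balls of radius $2^{1-l}$, and put $g=\sum_lA_l1_{S_l}$.

Suppose that $l$ is a hole at $b\in K\cap Q$, with corresponding vector $w$. The segment from $b$ to $b+w$ contains a point at distance exactly $3\theta2^{-l-3}$ from $K$. The open ball of radius $\theta2^{-l-3}$ about this point lies in $S_l$ and within distance $2^{1-l}$ of $b$. Thus $A_l1_{S_l}(b)\ge(\theta/16)^m$. The number of holes at $b$ is therefore at most $(16/\theta)^mg(b)$.

Put $\lambda=\log_2T$. If $\psi\ge0$ has norm one in $L^{\lambda/(\lambda-1)}$, the symmetry of $A_l$ and Hölder's inequality give

$$\int g\psi=\sum_l\int_{S_l}A_l\psi\le\int_{Q^*}\mathcal M\psi\le5^{m/\lambda}\cdot2\cdot3^m\lambda.$$

The right side therefore bounds the $L^\lambda$ norm of $g$. By Chebyshev's inequality, $g\le4\cdot3^m\lambda$ outside a set of measure at most $5^m2^{-\lambda}$. This proves the first assertion. For the second, let $T\to\infty$, cover $R^m$ by translates of $Q$, and use a sequence of values of $\theta$ tending to zero. Q.E.D.

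We now connect these lemmas with (1). Let $\varphi_r$ be the closed convex hull of $p+\frac r2|\cdot|^2$. For $\xi=rv-y$ we have

$$p(w)+y'(w-v)+\frac r2|w-v|^2=p(w)+\frac r2|w|^2-\xi'(w-v)-\frac r2|v|^2.$$

Taking the infimum in $w$ and then the supremum in $y$ gives

$$G(v,r)=p(v)+\frac r2|v|^2-\varphi_r(v),\qquad v\in D. \tag{13}$$

Thus the gap is the difference between $p$ and its proximal hull [18].

Call $(z,K,\eta,\Lambda,\bar\rho)$ a *model at $b$* if $b\in K$, $\eta\ge0$, $\Lambda>0$, $0<\bar\rho\le1$, and the function $q(u)=p(b+u)-p(b)+z'u$ satisfies

$$q(u)\ge-\eta-\Lambda|u|^2\qquad\text{for all }u, \tag{14}$$

$$q(u)\le\eta+\Lambda|u|^2\qquad\text{if }b+u\in K\text{ and }|u|\le\bar\rho. \tag{15}$$

If $\xi\in\partial\varphi_r(b)$ and $z=rb-\xi$, then (13) gives, for $b+u\in D$,

$$q(u)=G(b+u,r)-G(b,r)+[\varphi_r(b+u)-\varphi_r(b)-\xi'u]-\frac r2|u|^2. \tag{16}$$

Now let $r\ge1$, $b\in Q$ and $p(b)\le H$. Then $\varphi_r\ge0$ and $\varphi_r(b)\le(H+m)r$. Apply Lemma 1 with $M=(H+m)r$. Outside its exceptional set, (16) shows that we have a model with

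$$\Lambda=m(H+m)rT^2,\qquad\bar\rho=\frac1{mT}, \tag{17}$$

for every $\eta$ and $K$ such that

$$b\in K\subset K(r,\eta):=\{v\in D:G(v,r)\le\eta\}.$$

**LEMMA 3.** *Consider a model at $b$. Let $0<\theta\le1/2$ and $c\ge24\Lambda/\theta^2$. Let $x$ minimize $L(\cdot,y,c)$ within $\varepsilon$, and put $u=h(x)-b$, $\delta=y-z$ and $\delta_+=\delta+cu$. Then*

$$|\delta_+|^2\le(1+\theta^2)|\delta|^2+8c(\eta+\varepsilon), \tag{18}$$

$$e(y,c)+c|u|^2\le6|\delta|^2/c+17(\eta+\varepsilon). \tag{19}$$

*These two inequalities require only* (14). *If $\delta=0$, or if $|\delta|/c\le\bar\rho/2$ and the scale of $\delta/c$ is not a $\theta$-hole of $K$ at $b$, then also*

$$|\delta_+|^2\le3\theta^2|\delta|^2+8c(\eta+\varepsilon). \tag{20}$$

*Proof.* Since $p(b+u)\le f(x)$, (6) gives, for every $\tilde u$,

$$q(u)+\frac{|\delta_+|^2}{2c}\le q(\tilde u)+\frac{|\delta+c\tilde u|^2}{2c}+\varepsilon.$$

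Put $\tau=\Lambda/c$. Using (14) and $c^2|u|^2\le2|\delta_+|^2+2|\delta|^2$, we obtain

$$(1-4\tau)|\delta_+|^2\le4\tau|\delta|^2+2c(\eta+\varepsilon)+2c\,q(\tilde u)+|\delta+c\tilde u|^2. \tag{21}$$

So far no restriction on $\tau$ has been used. Now use $\tau\le\theta^2/24$. Taking $\tilde u=0$ proves (18), because $(1+4\tau)/(1-4\tau)\le1+16\tau$.

By (14), $e(z,2\Lambda)\le\eta$, so (11) gives $e(y,c)\le\eta+|\delta|^2/c$. Adding the bound $c|u|^2\le2(|\delta_+|^2+|\delta|^2)/c$ and using (18) proves (19).

Under the last hypothesis there is a $\tilde u$ with $b+\tilde u\in K$ and $|\delta+c\tilde u|\le\theta|\delta|$. Then $|\tilde u|\le2|\delta|/c\le\bar\rho$, and (15) gives $2c\,q(\tilde u)\le2c\eta+8\tau|\delta|^2$. Substitution in (21) proves (20). Q.E.D.

**LEMMA 4.** *Consider a model at $b$ with $\eta>0$, and suppose that $K$ has at most $\nu$ $\theta$-holes at $b$, where $\nu$ is an integer. Let $c\ge\Lambda$ and $a=e(y,c)+\eta$. If $\sqrt{a/c}\le\bar\rho/2$, then*

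$$|y-z|\le12\cdot2^\nu\sqrt{ca}.$$

*Proof.* Assume $\delta=y-z\ne0$. Among the $\nu+1$ largest numbers $2^{-l}$ not exceeding $\sqrt{a/c}$, choose one, $\rho$, for which $l$ is not a hole. Then $\rho\ge2^{-\nu-1}\sqrt{a/c}$.

There is a $\tilde u$ within distance $\rho/2$ of $-\rho\delta/|\delta|$ such that $b+\tilde u\in K$. By (6) and (15),

$$-e(y,c)\le q(\tilde u)+\delta'\tilde u+\frac c2|\tilde u|^2\le\eta-\frac{\rho|\delta|}2+4c\rho^2.$$

Hence $|\delta|\le2a/\rho+8c\rho\le(2^{\nu+2}+8)\sqrt{ca}$. Q.E.D.

*Proof of Proposition* 1. In this proof $C$ denotes constants that depend only on $m$, $H$ and $N$. Put

$$s=1+1/H,\qquad\theta=H^{-N}/2,\qquad J=\lceil\log4/\log s\rceil.$$

*Step* 1: *the exceptional set.* Let $n=\lceil(N+1)(k+1)\log_2H\rceil$. By (7), $c_k\le2^n$ and $H2^{-n}\le c_k^{-N}$. Consider the grids

$$r\in\{1,2,4,\dots,2^n\},\qquad\eta\in\{H,H/2,\dots,H2^{-n}\}.$$

Let $Z$ be the union of the exceptional sets of Lemma 1 for the functions $\varphi_r$ and those of Lemma 2 for the sets $K(r,\eta)$. Its measure is at most $C_0k^2/T$, where we may take $C_0=C_0(m,H,N)\ge4$. Choose $T=C_0k^2/\omega$. The set $Z$ does not depend on the run.

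Fix $b\in Q\setminus Z$ with $p(b)\le H$, and put

$$\nu=\lceil\kappa\log_2T\rceil,\qquad t=(2J+2)\nu+11.$$

Both $2^\nu$ and $H^t$ are at most $T^C$.

*Step* 2: *a crude bound.* We use the standard identity

$$L(x_i,y_i,c_i)=f(x_i)+\frac{|y_{i+1}|^2-|y_i|^2}{2c_i}.$$

It gives $|y_{i+1}|^2\le|y_i|^2+2(H+1)c_i$. We also have $e_i\le p(b)+|y_i|^2/(2c_i)$ and $c_iu_i=y_{i+1}-y_i$. Summing a geometric series, we find a constant $C_1=C_1(H)$ such that

$$|y_i|^2\le C_1c_i,\qquad E_i\le C_1\qquad\text{for all }i. \tag{22}$$

This step is valid at every $b$ with $p(b)\le H$.

*Step* 3: *a block of $t$ iterations.* Suppose that $j+t\le k$ and $c_j\ge c^\sharp$, where $c^\sharp=T^C$ is specified next. Let $r$ be the largest power of two for which the number $\Lambda$ in (17) satisfies $24\Lambda\le\theta^2c_j$. Then $c_j/(CT^2)\le r\le c_j$. We take $c^\sharp$ large enough to ensure

$$r\ge H,\qquad12\cdot2^\nu\sqrt{(C_1+H)/c_j}\le\bar\rho/2. \tag{23}$$

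Let $\eta$ be the least grid value not smaller than

$$\max\{G(r),\ \varepsilon_j,\dots,\varepsilon_{j+t},\ c_k^{-N}\}. \tag{24}$$

This maximum lies in $[H2^{-n},H]$, so $\eta$ exists and is at most twice (24). Use the model (17) with $K=K(r,\eta)$, and put

$$\Delta_i=|y_i-z|^2/c_i,\qquad F=16\eta/\theta^2.$$

Lemma 4 and (23) give

$$\Delta_j\le144\cdot4^\nu(E_j+\eta),\qquad|y_j-z|/c_j\le\bar\rho/2. \tag{25}$$

For $j\le i<j+t$, (18) and $1+2\theta^2\le s$ give

$$\Delta_{i+1}\le\frac{(1+\theta^2)\Delta_i+\theta^2F}{s}\le\max\{\Delta_i,F\}.$$

Whenever (20) applies, we have the stronger bound

$$\Delta_{i+1}\le4\theta^2\max\{\Delta_i,F\}=H^{-2N}\max\{\Delta_i,F\}. \tag{26}$$

Suppose that $\Delta_{j+t}>F$. Then $\Delta_i$ exceeds $F$ and is nonincreasing throughout the block. Consequently the positive numbers $|y_i-z|^2/c_i^2=\Delta_i/c_i$ decrease by a factor of at least $s$ at each step. The vectors $(y_i-z)/c_i$ therefore have norm at most $\bar\rho/2$ and take each scale at most $J$ times. There are at most $\nu$ holes, so (26) holds for all but at most $J\nu$ indices in the block.

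Thus, whether or not $\Delta_{j+t}>F$,

$$\Delta_{j+t}\le F+H^{-2N(t-J\nu)}\Delta_j.$$

Our choice of $t$ gives $H^{-2N(t-J\nu)}\le2^{-11}4^{-\nu}H^{-Nt}$. Combining this with (19) and (25), we obtain

$$E_{j+t}\le C\eta+\tfrac12H^{-Nt}E_j. \tag{27}$$

*Step* 4: *joining the blocks.* Put $W=c_k^N\Gamma_k\ge1$. Since $c_0\le r\le c_j$, there is an index $i\le j$ with $c_i\le r<Hc_i$. Hence $G(r)\le G(c_i)\le W(H/r)^N$. The other terms in (24) are at most $Wc_j^{-N}$. Since $c_{j+t}/r\le T^C$, it follows that $c_{j+t}^N\eta\le T^CW$. Because $c_{j+t}\le H^tc_j$, (27) becomes

$$c_{j+t}^NE_{j+t}\le T^CW+\tfrac12c_j^NE_j.$$

An index $i\le k$ that does not end an admissible block satisfies $i<t$ or $c_{i-t}<c^\sharp$. In either case $c_i\le T^C$, and so $c_i^NE_i\le T^C$ by (22). Induction now gives $E_k\le2T^C\Gamma_k$. Since $T=C_0k^2/\omega$ and $k/\omega\ge2$, this proves (a).

For (b), take $\omega=k^{-2}$ and apply the Borel–Cantelli lemma. Translating $h$ and $b$ by the same vector does not change (2), so $Q$ may be replaced by any lattice cube. Now take the union of the null sets over these cubes and over all integers $H$ and $N$. Integer values of $N$ suffice because $\Gamma_k$ is nonincreasing in $N$. Q.E.D.

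## 4. Proofs of Propositions 2 and 3

After removing a null set from $D$, we may assume Proposition 1(b) and the following three properties. From now on, constants may depend on the problem and on $b$.

A. For all large $j$, the function $\varphi_{2^j}$ has a subgradient $\xi_j$ at $b$ with

$$0\le\varphi_{2^j}(b+u)-\varphi_{2^j}(b)-\xi_j'u\le Cj^42^j|u|^2\qquad\text{for }|u|\le1/(mj^2).$$

This follows from Lemma 1 with $T=j^2$ and the Borel–Cantelli lemma.

B. Consider the countably many sets

$$K_{a,i}=\{v\in D:G(v,r)\le ir^{-a}\text{ for all }r\ge1\}\qquad\text{and}\qquad K(i,0),$$

where $a>0$ is rational and $i\ge1$ is an integer. Each of them that contains $b$ has finitely many $\theta$-holes at $b$, for every $\theta$. This follows from Lemma 2.

C. For every integer $r\ge1$, the function $\varphi_r$ is finite near $b$ and has a second order Taylor expansion at $b$. Indeed, the boundary of a convex set has measure zero. By Alexandrov's theorem [7, § 6.4], a convex function has such an expansion almost everywhere in the interior of its domain.

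**LEMMA 5.** *Let $0<\alpha<\alpha^*$ and $0<\theta\le1/2$. For all large $c$ there is a vector $z=z(c)$ for which, with $\eta=c^{-\alpha}$, inequality* (19) *holds for all $y$ and inequality* (20) *holds whenever $|y-z(c)|\le c^{3/4}$. Moreover, with $C$ independent of $c$,*

$$|y-z(c)|^2\le Cc\,[e(y,c)+c^{-\alpha}]\qquad\text{whenever }e(y,c)\le1. \tag{28}$$

*In particular, $|z(c)|^2=O(c)$.*

*Proof.* Choose a rational $a\in(\alpha,\alpha^*)$ and an integer $i$ such that $b\in K=K_{a,i}$. Let $j$ be the largest integer for which $\Lambda=Cj^42^j\le\theta^2c/24$, where $C\ge1$ is the constant in property A. Then $2^j$ is at least a constant multiple of $c/(\log c)^4$. Hence $K\subset K(2^j,c^{-\alpha})$ for large $c$.

By (16) and property A, we have a model with $\eta=c^{-\alpha}$ and $\bar\rho=1/(mj^2)$. The set $K$ is independent of $c$ and has finitely many holes at $b$. For large $c$, therefore, $c^{-1/4}\le\bar\rho/2$ and no vector of norm at most $c^{-1/4}$ has a hole as its scale. Lemmas 3 and 4 now apply. The last assertion follows from (28) with $y=0$. Q.E.D.

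*Proof of Proposition* 2. (a) Only the second bound needs proof. Suppose that $|u_k|=O(c_k^{-\beta})$ with $\beta>1/2$. We show that $\alpha^*\ge2\beta-1$.

First, the gap at the right-hand side $v_k=h(x_k)$ is small. The augmented Lagrangian with right-hand side $v_k$, multiplier $y_k+c_ku_k$ and penalty $c_k$ differs from $L(\cdot,y_k,c_k)$ by a constant. It is therefore minimized within $\varepsilon_k$ at $x_k$, where its value is $f(x_k)\ge p(v_k)$. Hence

$$G(b+u_k,c_k)\le\varepsilon_k. \tag{29}$$

Let $r=2^j$ with $j$ large, and define near $b$

$$g=\varphi_{2r}-\varphi_r-\frac r2|\cdot|^2.$$

We have $g\ge0$, because $\varphi_r+\frac r2|\cdot|^2$ is a closed convex minorant of $p+r|\cdot|^2$. By (13), $g=G(\cdot,r)-G(\cdot,2r)$ on $D$. Property A provides a vector $\zeta$ such that

$$|g(b+u)-g(b)-\zeta'u|\le Cj^4r|u|^2\qquad\text{for }|u|\le1/(m(j+1)^2).$$

Apply this at $u$ and at $2u$, and use $g(b+2u)\ge0$. Whenever $2u$ lies in the stated range, we obtain

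$$g(b)\le2g(b+u)+6Cj^4r|u|^2.$$

Choose $k$ with $c_k\le r<Hc_k$ and take $u=u_k$, which is admissible for large $j$. By (29), $g(b+u_k)\le\varepsilon_k$. Therefore

$$G(2^j)-G(2^{j+1})\le2\varepsilon_k+6Cj^42^j|u_k|^2=O(j^42^{j(1-2\beta)}).$$

Since $G(c)\to0$, summation gives $G(2^j)=O(j^42^{j(1-2\beta)})$. Thus $\alpha^*\ge2\beta-1$.

(b) Let $\alpha<\alpha^*$ be real, and take $N>\max\{\alpha,1\}$. Then $\Gamma_k=O(c_k^{-\alpha})$. Since $k=O(\log c_k)$, Proposition 1(b) gives $\operatorname{ord}E_k\ge\alpha^*$. Together with (a), this proves equality in both parts of (9). It also gives

$$|y_{k+1}-y_k|=c_k|u_k|=O(c_k^{(1-\alpha)/2})\qquad\text{for every }\alpha<\alpha^*. \tag{30}$$

If $1<\alpha<\alpha^*$, then $y_k$ converges to some $\bar y$, and $|y_k-\bar y|=O(c_k^{(1-\alpha)/2})$. By (11), $e(\bar y,2c_k)=O(c_k^{-\alpha})$. By monotonicity, $e(\bar y,c)=O(c^{-\alpha})$. Now (28) shows that

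$$z(c)\to\bar y\qquad\text{as }c\to\infty. \tag{31}$$

Since $z(c)$ does not depend on the run, neither does $\bar y$.

(c) Take any accurate geometric multiplier run. Suppose first that $\alpha^*\le1$. Summing (30) over earlier indices gives $|y_k|=O(c_k^{(1-\alpha)/2})$ for every $\alpha<\alpha^*$. If $\alpha^*>1$ and $\bar y=0$, the same bound follows from (b).

In both cases (11) gives

$$e(0,2c_k)\le e_k+|y_k|^2/(2c_k)=O(c_k^{-\alpha}).$$

Hence $e(0,c)=O(c^{-\alpha})$ for every $\alpha<\alpha^*$. By (12) and part (a), every accurate geometric penalty run attains both bounds in (9).

Finally, suppose that $1<\alpha<\alpha^*$ and $\bar y\ne0$, and consider a penalty run. Lemma 5 with $y=0$, together with (31), gives

$$\limsup_k|c_ku_k-\bar y|^2\le3\theta^2|\bar y|^2.$$

Since $\theta$ is arbitrary, $c_ku_k\to\bar y$. Then (12) and monotonicity bound $e(0,c)$ from below by a positive multiple of $1/c$ for large $c$. Inequality (11), with $z=\bar y$ and $r=c/2$, bounds it from above by a multiple of $1/c$. Both orders are therefore one. Q.E.D.

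*Proof of Proposition* 3. (a) Apply Lemma 5 with $\theta=1/2$ and an exponent $a\in(\alpha,\alpha^*)$. Put $\delta_k=y_k-z(c)$. For large $c$ we have $|\delta_0|\le c^{3/4}$ for every $y_0\in S$. While $|\delta_k|\le c^{3/4}$,

$$|\delta_{k+1}|^2\le\tfrac34|\delta_k|^2+8c(c^{-a}+\varepsilon_k).$$

For large $c$ the right side is at most $c^{3/2}$, so the inequality holds for all $k$. Hence $\limsup_k|\delta_k|^2\le32c^{1-a}$. By (19), $\limsup_kE_k\le209c^{-a}$, which is at most $c^{-\alpha}$ for large $c$.

(b) We may take $r$ to be an integer. Put

$$K=K(r,0),\qquad\bar y=rb-\nabla\varphi_r(b),\qquad P=\nabla^2\varphi_r(b)-rI,$$

where the derivatives are those of property C. With $z=\bar y$, (16) gives $q(u)\ge-\frac r2|u|^2$ for all $u$. As $u\to0$, it also gives

$$q(u)\ge\tfrac12u'Pu+o(|u|^2),\quad\text{with equality if }b+u\in K. \tag{32}$$

We thus have a model with $\eta=0$ and with $\Lambda$ and $\bar\rho$ independent of $c$. Take $\theta=1/4$ and a ball about $\bar y$ containing $S$. By property B, (20) applies throughout this ball once $c$ is large. This proves the contraction by $1/2$.

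Fix such a $c>r$, and let $\delta=y_k-\bar y$. The quadratic

$$\Psi(u)=\delta'u+\tfrac12u'(P+cI)u$$

is strongly convex, with minimizer $u^*=-(P+cI)^{-1}\delta$. By property B, there is a $\tilde u=u^*+o(|\delta|)$ with $b+\tilde u\in K$. The contraction gives $u_k=O(|\delta|)$. Comparing $u_k$ with $\tilde u$ in (6) and using (32), we find

$$\Psi(u_k)\le\Psi(u^*)+o(|\delta|^2).$$

Hence $u_k=u^*+o(|\delta|)$, and substitution in (3) gives (10). Q.E.D.

## 5. Inequality constraints

The problem

$$\text{minimize }f(x)\quad\text{subject to }g(x)\le b,\quad x\in X, \tag{33}$$

has the form (1) on $X\times R^m_+$, with $h(x,w)=g(x)+w$. When the slack vector $w$ is minimized exactly, (3) becomes the usual componentwise update

$$y_{k+1}=\max\{0,\ y_k+c_k(g(x_k)-b)\}.$$

Propositions 1–3 apply without change. Here $p$ is nonincreasing in each coordinate, and this yields a further conclusion. For almost every $b$, the multiplier method is strictly faster than the penalty method unless the limiting multiplier vanishes.

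**PROPOSITION 4.** *Consider* (33) *with $f$ bounded below. For almost every $b\in D$, the number $p(b)$ is the optimal value and $\bar y=-\nabla p(b)$ exists. At these $b$, geometric runs with $c_k\varepsilon_k\to0$ have the following properties.*

(a) *Every multiplier run satisfies $y_k\to\bar y$, $c_ku_k\to0$ and $c_ke_k\to0$.*

(b) *Every penalty run satisfies $c_ku_k\to\bar y$.*

*Proof.* A real function on $R^m$ that is nonincreasing in each coordinate is differentiable almost everywhere [3]. Apply this to $\min\{p,i\}$ for $i=1,2,\dots$. It follows that, at almost every $b\in D$, the function $p$ is finite nearby and differentiable. The optimal value of (33) lies between $p(b)$ and $p(b-(t,\dots,t)')$ for every $t>0$, so it equals $p(b)$.

Take $z=\bar y$, so that $q(u)=o(|u|)$. Given $\gamma>0$, we have $q(u)\ge-\gamma|u|$ on a ball about zero. Outside that ball, $q(u)+\frac c2|u|^2\ge0$ for large $c$, because $p\ge0$. Hence $e(\bar y,c)\le\gamma^2/(2c)$ for large $c$. Thus $e(\bar y,c)=o(1/c)$.

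Put $\delta_k=y_k-\bar y$. For either kind of run, $\delta_k/c_k\to0$; for multiplier runs this follows from (22). Fix $\tau\in(0,1/16]$, and apply (21) with $\Lambda=\tau c_k$, $\eta=e(\bar y,2\tau c_k)$ and $\tilde u=-\delta_k/c_k$. We obtain

$$(1-4\tau)|\delta_k+c_ku_k|^2\le4\tau|\delta_k|^2+o(1)(1+|\delta_k|).$$

For a multiplier run this implies $|\delta_{k+1}|^2\le\frac12|\delta_k|^2+o(1)$. Hence $\delta_k\to0$ and $c_ku_k=\delta_{k+1}-\delta_k\to0$. By (11),

$$c_ke_k\le c_ke(\bar y,c_k/2)+|\delta_k|^2\to0.$$

For a penalty run $\delta_k=-\bar y$, and so $\limsup_k|c_ku_k-\bar y|^2\le8\tau|\bar y|^2$. Let $\tau\to0$. Q.E.D.

## 6. Examples and exceptional right-hand sides

We first show that every finite positive value of $\alpha^*$ can occur at almost every right-hand side. Proposition 2 therefore cannot be reduced to a statement about generic regularity.

*Example* 1. Let $X=R$, $h(x)=x$, and, up to an additive constant,

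$$f(x)=\sum_{j\ge0}2^{-j\sigma}\cos(2\pi2^jx),\qquad0<\sigma<2.$$

We claim that $\alpha^*=\sigma/(2-\sigma)$ for almost every $b$.

The sum of the terms with $j<n$ has second derivative $O(2^{n(2-\sigma)})$, and the remainder is $O(2^{-n\sigma})$. Take $-y$ to be the slope of this partial sum at $b$. Then $G(C2^{n(2-\sigma)})\le C2^{-n\sigma}$, so $\alpha^*\ge\sigma/(2-\sigma)$.

For the converse, bound the infimum in (6) by the average over $|u|\le2^{-n-1}$. This gives

$$G(c)\ge\sum_{j\ge0}w_j2^{-j\sigma}\cos(2\pi2^jb)-\frac{c\,4^{-n}}{24},\qquad w_j=1-\frac{\sin(\pi2^{j-n})}{\pi2^{j-n}}.$$

Here $w_j=1$ for $j\ge n$, and $0\le w_j\le2\cdot4^{j-n}$ for $j<n$. Fix $J$, independently of $n$, so that the terms with $|j-n|>J$ contribute at most $2^{-n\sigma}/8$ in absolute value.

Almost every $b$ has arbitrarily long strings of zeros in its binary expansion. For infinitely many $n$ we then have $\cos(2\pi2^jb)\ge1/2$ whenever $|j-n|\le J$. For these $n$, $G(2^{n(2-\sigma)})\ge2^{-n\sigma}/3$. This proves the claim.

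In particular, at almost every $b$ the gap is positive for every $c$, so no saddle point exists. Take $\sigma=3/2$, for which $f$ is continuously differentiable. At almost every $b$ where its derivative is nonzero, the multiplier method has order $3$ for the dual error and order $2$ for the constraint violation. The penalty method has order $1$ for both.

*Example* 2. The exceptional set is needed even for polynomial data. Minimize $x+1$ on $[-1,1]$ subject to $x^2=0$. Since $e(y,c)\le1/(4y)$ for $y>0$, we have $G\equiv0$.

Consider the exact multiplier run with $y_0=0$ and $c_k=s^k$. Its minimizers are interior and satisfy $1+2y_{k+1}x_k=0$. Hence

$$(y_{k+1}-y_k)^3\le(y_{k+1}-y_k)y_{k+1}^2=c_k/4,$$

so $y_k=O(c_k^{1/3})$. Evaluating $L$ at $x=-tc_k^{-1/3}$, with a small fixed $t>0$, shows that $e_k$ is at least a positive multiple of $c_k^{-1/3}$. Thus $\operatorname{ord}e_k\le1/3$, although $\alpha^*=\infty$.

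*Example* 3. The step length in (3) matters. Let $X=R$, $f=0$ and $h(x)=x$, so that $G\equiv0$ for every $b$. With exact minimization, the update $y_{k+1}=y_k+tc_ku_k$ gives $y_k=(1-t)^ky_0$. If $t\ne1$, $y_0\ne0$ and $c_k=s^k$, both orders are finite. Among constant multiples of the Hestenes–Powell step, only $t=1$ has the optimality property of Proposition 2.

Finally, a weaker comparison with the penalty method holds without an exceptional set.

**PROPOSITION 5.** *For every $b\in D$, every accurate geometric multiplier run satisfies*

$$\operatorname{ord}E_k\ge\min\{1,\ \operatorname{ord}e(0,c_k)\}.$$

*Proof.* Let $\alpha$ be smaller than the right side. Choose $\theta\in(0,1/2]$ with $1+\theta^2<(1+1/H)^{1-\alpha}$. Inequality (14) holds with $z=0$, $\Lambda=\theta^2c_k/24$ and $\eta=e(0,2\Lambda)=O(c_k^{-\alpha})$. By (18),

$$|y_{k+1}|^2\le(1+\theta^2)|y_k|^2+O(c_k^{1-\alpha}).$$

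Hence $|y_k|^2=O(c_k^{1-\alpha})$, and (19) gives $E_k=O(c_k^{-\alpha})$. Q.E.D.

## 7. Conclusions

Suppose that the cost is bounded below, the subproblems are solved globally and accurately, and the penalty parameters grow geometrically. Then, at almost every right-hand side with finite value, the Hestenes–Powell update has the best order in the generalized penalty class of [2]. That order is determined by the duality gap alone. At almost every right-hand side, the penalty method falls behind in order exactly when the gap has order greater than one and the limiting multiplier is nonzero.

We have not determined the best power of $k$ in (5), or whether the exponential dependence of $B$ on $m$ can be avoided.
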